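# Convexity preserving transformations of polynomial size for general semi-infinite optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A general semi-infinite optimization (GSIP) problem becomes a standard one (SIP) once its moving index set $Y(x)$ is written as the image of a fixed set. The known general constructions can destroy convexity in the lower level. We show that this loss can be avoided at polynomial cost. Let $x$ range over a cube, and let $Y(x)$ be a Lipschitz continuous family of convex bodies, given by interior points and a membership oracle. Then $Y(x)=A(x)Z+b(x)$ holds exactly, with Hölder continuous $A$, $b$ and a single convex body $Z$. The dimension of $Z$ is polynomial in the dimensions of $x$ and $Y(x)$ and in the logarithm of a condition number. Optimization over $Z$ and evaluation of $A$ and $b$ take oracle-polynomial time. For convex $C^{1,1}$ constraints satisfying the linear independence constraint qualification, $A$ and $b$ can be chosen infinitely differentiable. Counterexamples show that interior points cannot be dispensed with, that the Slater condition does not suffice for differentiability, and that the dimension must depend on the condition number.

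**Keywords** Semi-infinite optimization · Coordinate transformation · Convex lower level · Decision-dependent uncertainty · Oracle complexity

**Mathematics Subject Classification** 90C34 · 90C25 · 90C60 · 52A20

## 1 Introduction

This article is concerned with *general semi-infinite optimization problems*

$$\text{GSIP}:\quad \min_{x\in X} f(x)\quad\text{s.t.}\quad g_i(x,y)\le 0\ \text{ for all } y\in Y(x),\ i\in I .$$

Here $I$ is finite, $Y(x)\subseteq\mathbb R^n$, and $X$ is contained in the cube $W:=[0,1]^m$. We are interested in the case where $Y(x)$ is convex and the functions $g_i(x,\cdot)$ are concave. The *lower level problems* $\max_{y\in Y(x)}g_i(x,y)$ are then convex.

A *transformation* consists of a compact set $Z\subseteq\mathbb R^N$ and a continuous map $t$ with $t(x,Z)=Y(x)$ for all $x$. It turns GSIP into the standard problem

$$\widetilde{\text{SIP}}:\quad \min_{x\in X} f(x)\quad\text{s.t.}\quad g_i(x,t(x,z))\le 0\ \text{ for all } z\in Z,\ i\in I .$$

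Transformations exist under regularity conditions (Weber 1999; Still 1999). Their well-known drawback is that the new lower level problems need not be convex (Kaplan and Tichatschke 1997; Still 2001). Schwientek et al. (2021) therefore designed a discretization method that alternates between GSIP and $\widetilde{\text{SIP}}$. They assume that a global transformation is given, and they ask in their Sect. 4 when convexity can be retained. Their Lemma 6 gives the sufficient condition

$$Z \text{ is convex and } t(x,z)=A(x)z+b(x). \tag{1}$$

If a transformation is to retain convexity for all concave constraint functions, then (1) is also necessary, since each component of $t(x,\cdot)$ and its negative must be concave. We therefore call a transformation *convexity preserving* if it satisfies (1) with continuous $A$ and $b$.

Condition (1) looks restrictive. For full-dimensional sets and $N=n$, it forces all sets $Y(x)$ to be affinely equivalent. For larger $N$, a second difficulty appears. The natural choice for $Z$ is the set of all $z$ with $A(x)z+b(x)\in Y(x)$ for every $x$. This set is convex, but testing membership in it is a global optimization problem in $x$.

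We show that both difficulties can be overcome. Every Lipschitz family of convex bodies over $W$, given by oracles, has a convexity preserving transformation in which $N$ is polynomial and optimization over $Z$ takes polynomial time (Theorem 1). For convex $C^{1,1}$ constraints satisfying the linear independence constraint qualification (LICQ), the transformation can be chosen smooth (Theorem 2). For these problem classes, GSIP with convex lower level thus reduces in oracle-polynomial time to SIP with convex lower level, by a substitution for $y$ alone.

Parametrizations of convex-valued maps have a long history in set-valued analysis (Ekeland and Valadier 1971; Ornelas 1990; Aubin and Frankowska 1990, Chap. 9). The finite-dimensional parametrizations obtained there are nonlinear in $z$. In robust optimization, a decision-dependent uncertainty set with a transformation is called separable, and explicit formulas are used for special shapes (Zhang et al. 2025). Hu and Nie (2023) work with polynomial selections of $Y$. They give formulas for boxes, simplices, balls and ellipsoids, and describe the case of general nonlinear constraints as mostly open.

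The closest geometric result is due to Burago and Ivanov (1994). They embed compact Finsler manifolds with smooth, strongly convex norms isometrically into finite-dimensional normed spaces. By polarity, this represents certain smooth families of smooth bodies as linear images of one body. Such universal bodies go back to a problem of Mazur, and no finite-dimensional body is universal for all planar ones (Bessaga 1958; Klee 1960). Our focus is on nonsmooth bodies, polynomial dimension and efficient optimization, which to our knowledge have not been obtained before.

Convex lower level problems can also be treated by optimality conditions or duality (Stein and Still 2003; Diehl et al. 2013), and moving constraints can be removed by exact penalization (Royset et al. 2003). These approaches add decision variables or alter the functions $g_i$. The transformations constructed here depend on $Y$ only.

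The remainder has the following structure. Section 2 states the theorems. Section 3 merges exponentially many local transformations into one of polynomial size. Sections 4 and 5 construct the local transformations. Section 6 contains counterexamples, and Sect. 7 lists open questions.

## 2 The transformation theorems

We write $|\cdot|$ for the Euclidean norm (the Frobenius norm for matrices) and $B$ for the closed unit ball. A *convex body* is a compact convex set with non-empty interior. The *gauge* of a convex body $K$ with respect to an interior point $a$ is the function $y\mapsto\min\{\lambda\ge0\mid y\in\lambda(K-a)\}$.

**Computational model:** We use the oracle model of Grötschel et al. (1988). Oracles are fixed, so repeated queries receive the same answer. *Polynomial* means bounded by a universal polynomial in $m$, $n$, $\log\Lambda$ and the encoding length of the rational input. Here $\Lambda$ is the condition number introduced below, and an accuracy $\delta$ counts as part of the input. In Theorem 2, the number $q$ of constraints is a further argument of the polynomial.

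A function is *computable* if its values at rational points can be approximated within $\delta$ in polynomial time. A convex body $K\subseteq\mathbb R^d$ is *tractable* if the following can be done in polynomial time:

- compute $a,r,R$ with $a+rB\subseteq K\subseteq a+RB$;
- solve the weak membership problem: given $y$ and $\delta$, correctly assert $y\in K+\delta B$ or $y+\delta B\not\subseteq K$.

For a family of functions or bodies, one algorithm must serve all members.

We need four facts about convex bodies for which $a,r,R$ are known. For the first three, see Grötschel et al. (1988, Sects. 4.3, 4.4 and Theorem 4.6.1).

**(F1)** Weak membership, weak separation and approximate linear optimization are polynomially equivalent. By bisection, so is approximate evaluation of the gauge.

**(F2)** A computable concave function whose Lipschitz constant has polynomial length can be maximized over a tractable body, within $\delta$, in polynomial time. (Apply (F1) to a truncated hypograph.)

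**(F3)** For tractable $K$, one can compute in polynomial time a rational affine bijection $T$ with $B\subseteq T^{-1}K\subseteq 4d^2B$.

**(F4)** Let $K=\{\Phi\le0\}$ with $\Phi$ convex and $\Phi(a)\le-\mu<0$, where $\mu$ has polynomial length. If one can correctly assert "$y\notin K$" or "$\Phi(y)\le\delta$" in polynomial time, then $K$ is tractable. Indeed, in the second case, moving $y$ towards $a$ by the fraction $\delta/\mu\le1$ gives a point of $K$.

**Lipschitz index sets:** Our first assumption requires no functional description of $Y$.

**Assumption 1** There is a known integer $\Lambda\ge2$ such that:

(i) For $x\in W$, the set $Y(x)\subseteq\Lambda B$ is compact and convex.

(ii) The Hausdorff distance of $Y(x)$ and $Y(x')$ is at most $\Lambda\|x-x'\|_\infty$ for $x,x'\in W$.

(iii) For rational $x\in W$, oracles solve the weak membership problem for $Y(x)$ and return a point $a(x)$ of polynomial length with $a(x)+\Lambda^{-1}B\subseteq Y(x)$.

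**Remark 1** Assumption 1 covers bounded sets $Y(x)=\{y\mid u(x,y)\le0\}$, where $u$ is computable, convex in $y$, Lipschitz with constant $L$ on the relevant region, and satisfies the Slater condition $\min_y u(x,y)\le-\mu<0$ on $W$. For (ii), move $y\in Y(x)$ towards a minimizer of $u(x',\cdot)$ by the fraction $\min\{1,L|x-x'|/\mu\}$. For (iii), use (F2) and (F4).

**Theorem 1** *Under Assumption 1, there are a tractable convex body $Z\subseteq\mathbb R^N$, with $N$ polynomial in $m$, $n$ and $\log\Lambda$, and computable maps $A:W\to\mathbb R^{n\times N}$ and $b:W\to\mathbb R^n$ such that*

$$Y(x)=A(x)Z+b(x)\quad\text{for all }x\in W .$$

*The maps $A$ and $b$ are Hölder continuous with exponent $1/2$.*

The identity is exact, and $Z$ does not depend on any accuracy parameter.

**Example 1** Consider the polytopes $\{y\in[-1,1]^n\mid Cy\le\mathbf 1\}$, where $C$ ranges over all of $[-1,1]^{q\times n}$. After rescaling $C$, Assumption 1 holds with $m=qn$ and $\Lambda$ polynomial in $n$. Hence all these polytopes, whatever their combinatorial type, are affine images of one tractable body of dimension polynomial in $q$ and $n$.

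**Smooth index sets:** Now let $Y(x)=\{y\mid u_j(x,y)\le0,\ j=1,\dots,q\}$, where the functions $u_j$ are convex in $y$ and given by evaluation oracles.

**Assumption 2** There is a known integer $\Lambda\ge2$ such that:

(i) For $x\in W$, we have $Y(x)\subseteq B$ and $\min_y\max_j u_j(x,y)\le-1$.

(ii) On $W\times5B$, the derivatives $Du_j$ exist, are bounded by $\Lambda$ and are $\Lambda$-Lipschitz.

(iii) For $x\in W$ and $y\in Y(x)$, there is $V\in\mathbb R^{n\times m}$ with $|V|\le\Lambda$ and

$$D_1u_j(x,y)+D_2u_j(x,y)V=0\quad\text{whenever } u_j(x,y)\ge-\tfrac14 .$$

**Remark 2** The numerical constants are only a normalization. Suppose that the $u_j$ have locally Lipschitz derivatives, that the graph of $Y$ over $W$ is compact, and that the Slater condition and LICQ hold throughout. By compactness, the Slater condition is uniform, and the $y$-gradients of the almost active constraints are uniformly independent. Assumption 2 then holds after rescaling $y$ and multiplying the $u_j$ by a large constant.

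**Theorem 2** *Under Assumption 2, the conclusion of Theorem 1 holds with $A$ and $b$ of class $C^\infty$.*

**Corollary 1** *Let Assumption 1 or 2 hold, and let the functions $g_i(x,\cdot)$ be concave.*

(i) *The problems GSIP and $\widetilde{\text{SIP}}$ have the same feasible set. The lower level problems of $\widetilde{\text{SIP}}$ are convex problems over a tractable body of polynomial dimension.*

(ii) *For rational $x\in W$ and $y\in Y(x)$, a point $z\in Z$ with $|t(x,z)-y|\le\delta$ can be found in polynomial time.*

*Proof* Part (i) follows from the theorems. For (ii), apply (F2) to $z\mapsto-|t(x,z)-y|$. □

In particular, the standing assumption of Schwientek et al. (2021) is satisfied, and the inversion of $t$ in their algorithm is a convex problem. Under Assumption 2, their differentiability requirement on $t$ holds as well.

## 3 From local to global transformations

We will construct transformations on very small cubes, of which there are exponentially many. The Cartesian product of their index sets would be too large. Instead we superimpose these sets by means of a Reed–Solomon code, and we use the following list decoding theorem (Sudan 1997; Guruswami and Sudan 1999).

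**(F5)** Let $p$ be a prime and $1\le\ell\le M$. Given $M$ distinct points of $\mathbb F_p^2$, all polynomials of degree at most $\ell$ whose graph contains more than $2\sqrt{\ell M}$ of them can be listed in time polynomial in $M$ and $p$.

**Lemma 1** *Let $K_\alpha\subseteq\mathbb R^d$, $\alpha\in\{0,1\}^\ell$, be a tractable family of convex bodies, with $d$ and $\ell$ polynomial. Then there are a tractable convex body $Z_*$ of dimension $O(\ell^2d^{13})$ and computable affine maps $P_\alpha$ with $P_\alpha Z_*=K_\alpha$ for all $\alpha$.*

*Proof* **Construction:** By (F3), we may assume $B\subseteq K_\alpha\subseteq RB$ with $R=4d^2$. Choose a prime $p$ between $256\ell R^3$ and $512\ell R^3$. Let $f_\alpha$ be the polynomial over $\mathbb F_p$ of degree less than $\ell$ with coefficient vector $\alpha$. For $z=(z_{a,a'})_{(a,a')\in\mathbb F_p^2}$ with blocks $z_{a,a'}\in\mathbb R^d$, put

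$$\|z\|_*:=\max_a\sum_{a'}|z_{a,a'}|,\qquad P_\alpha z:=\frac1p\sum_a z_{a,f_\alpha(a)},$$

$$Z_*:=\{z\mid \|z\|_*\le R,\ P_\alpha z\in K_\alpha\text{ for all }\alpha\}.$$

Since $|P_\alpha z|\le\|z\|_*$, the set $Z_*$ contains the unit ball of $\|\cdot\|_*$. It is a convex body of dimension $p^2d$ with known inner and outer radii.

**Surjectivity:** Let $\zeta\in K_\alpha$. Set $z_{a,f_\alpha(a)}=\zeta$ for all $a$, and let the other blocks vanish. Then $\|z\|_*\le R$ and $P_\alpha z=\zeta$. For $\alpha'\ne\alpha$, the two polynomials agree in fewer than $\ell$ points. Hence $|P_{\alpha'}z|\le\ell R/p\le1$, and $z\in Z_*$.

**Tractability:** Let $G_\alpha$ be the gauge of $K_\alpha$ with respect to $0$. The gauge of $Z_*$ is

$$\max\Big\{\|z\|_*/R,\ \max_\alpha G_\alpha(P_\alpha z)\Big\}. \tag{2}$$

We evaluate it as follows.

> **Algorithm 1** Gauge of $Z_*$ at a rational point $z\ne0$
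>
> 1. Scale $z$ by a rational factor such that $R\le\|z\|_*\le2R$.
> 2. Collect the *heavy* pairs $(a,a')$, that is, those with $|z_{a,a'}|>1/2$.
> 3. List all $\alpha$ for which the graph of $f_\alpha$ contains more than $p/(4R)$ heavy pairs.
> 4. Evaluate (2) using only the listed $\alpha$, and undo the scaling.

There are $M\le4Rp$ heavy pairs, and the choice of $p$ gives $p/(4R)\ge2\sqrt{\ell M}$. If $M<\ell$, the list is empty. Otherwise, Step 3 takes polynomial time by (F5). If $\alpha$ is not listed, then

$$G_\alpha(P_\alpha z)\le|P_\alpha z|\le\frac12+\frac1p\cdot\frac p{4R}\cdot2R=1\le\|z\|_*/R .$$

Thus the omitted terms do not affect (2), and (F1) completes the proof. □

We combine Lemma 1 with a covering by $m+1$ shifted grids, a standard device from dimension theory.

**Lemma 2** *Let $d$ be polynomial, and let $H$ be a positive integer of polynomial length. Suppose that for the rational cubes $Q\subseteq W$ of side $1/H$ we have a tractable family of bodies $Z_Q\subseteq\mathbb R^d$ and a computable family of maps $t_Q(x,z)$, affine in $z$, with*

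$$t_Q(x,Z_Q)=Y(x)\quad\text{for all }x\in Q .$$

*Then there are a tractable body $Z$ of dimension $O(m^3d^{13}\log^2(2H))$ and a computable map $t$, affine in $z$, with $t(x,Z)=Y(x)$ on $W$. If the coefficients of all $t_Q$ are $1/2$-Hölder continuous, so are those of $t$. If they are polynomials, then $t$ is of class $C^\infty$.*

*Proof* For $c\in\{0,\dots,m\}$, let grid $c$ consist of the hyperplanes $Hx_i-\frac c{m+1}\in\mathbb Z$. Define

$$\omega_c(x):=\exp\Big(-\sum_{i=1}^m\sin^{-2}\big(\pi(Hx_i-\tfrac c{m+1})\big)\Big),$$

with value $0$ on these hyperplanes. Each number $Hx_i$ has distance less than $\frac1{2(m+1)}$ from $\mathbb Z+\frac c{m+1}$ for at most one $c$. So for some $c$ this happens for no $i$, and then $\omega_c(x)\ge e^{-m(m+1)^2}$. The functions $\chi_c:=\omega_c/\sum_{c'}\omega_{c'}$ therefore form a computable $C^\infty$ partition of unity.

At most $(m+1)(H+1)^m$ open cells of these grids meet $W$. To each of them, assign a rational cube $Q\subseteq W$ of side $1/H$ containing its intersection with $W$. Label the cells with $\ell=O(m\log(2H))$ bits, and assign the unit ball to unused labels. Lemma 1 gives $Z_*$ and maps $P_Q$ with $P_QZ_*=Z_Q$.

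If $\chi_c(x)>0$, let $Q(c,x)$ be the cube assigned to the cell of grid $c$ that contains $x$. Put $Z:=Z_*^{m+1}$ and

$$t(x,z^0,\dots,z^m):=\sum_{c:\ \chi_c(x)>0}\chi_c(x)\,t_{Q(c,x)}\big(x,P_{Q(c,x)}z^c\big).$$

Then $Z$ is tractable and $t$ is computable. As $Y(x)$ is convex, $t(x,Z)=\sum_c\chi_c(x)Y(x)=Y(x)$.

Finally, the restriction of $\chi_c$ to one cell, extended by zero, is of class $C^\infty$. The map $t$ is a finite sum of products of such functions with maps $t_Q(x,P_Qz^c)$. This gives the regularity statements. □

## 4 Local transformations for Lipschitz index sets

Under Assumption 1, the gauge of $Y(x)$ may be nonsmooth in both $x$ and $y$. We deal with the two variables in turn.

### 4.1 Smoothing in the decision variable

Whitney (1935) found a differentiable function that is not constant on an arc of critical points. We use this phenomenon to make every Lipschitz function on $W$ smooth and stationary on a fractal copy of $W$. The curve below is of the type used by Assouad (1983). The extension is a variant of that of Whitney (1934), arranged so that only polynomially many function values are needed.

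Let $k:=8m$ and $\Xi:=[0,1]^k$.

**Lemma 3** *There are a computable $1/2$-Hölder continuous map $\Gamma:W\to\Xi$, an integer $\kappa=2^{O(m)}$ and a linear operator $E$ with the following properties. If $\phi:W\to\mathbb R$ is $L$-Lipschitz with respect to $\|\cdot\|_\infty$, then $E\phi:\Xi\to\mathbb R$ is differentiable, and:*

(i) *$E\phi(\xi)$ is a convex combination of values of $\phi$, with points and weights depending only on $\xi$.*

(ii) *$E\phi(\Gamma(x))=\phi(x)$ and $\nabla E\phi(\Gamma(x))=0$ for $x\in W$.*

(iii) *$\nabla E\phi$ is $\kappa L$-Lipschitz.*

(iv) *If $\phi$ is computable and $L$ has polynomial length, then $E\phi$ is computable, uniformly in $\phi$.*

*Proof* The letter $C$ denotes absolute constants, which may change from line to line.

**The curve:** For $s\in[0,1]$ and $r=0,\dots,3$, let

$$\gamma_r(s):=\sum_{j\ge0,\ j\equiv r\ (\mathrm{mod}\ 4)}2^{-j}e^{\mathrm i4^js}.$$

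Let $\delta=|s-s'|>0$, and choose $j\ge0$ with $1/4<4^j\delta\le1$. Summing the bounds $2^{-l}\min\{2,4^l\delta\}$ over $l\ge0$ gives $\sum_r|\gamma_r(s)-\gamma_r(s')|\le6\sqrt\delta$. For $r\equiv j$, the term with index $j$ contributes at least $2\sin(1/8)\,2^{-j}\ge0.24\cdot2^{-j}$ to the difference. The other terms contribute at most $(\frac1{15}+\frac2{15})2^{-j}$. Hence $|\gamma_r(s)-\gamma_r(s')|\ge0.04\sqrt\delta$.

Identify $\mathbb C^4$ with $\mathbb R^8$, and put $\gamma:=\frac12\mathbf 1+\frac16(\gamma_0,\dots,\gamma_3)$. This curve is computable, lies in $(0,1)^8$ and satisfies

$$150^{-2}|s-s'|\le|\gamma(s)-\gamma(s')|^2\le|s-s'|. \tag{3}$$

Set $\Gamma(x):=(\gamma(x_1),\dots,\gamma(x_m))$.

**The weights:** Fix a piecewise polynomial $C^2$ function $\beta:\mathbb R\to[0,1]$ with rational coefficients, equal to $1$ on $(-\infty,25]$ and to $0$ on $[36,\infty)$. For $j\ge0$ and $a\in N_j:=4^{-j}\mathbb Z\cap[0,1]$, let

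$$\beta_{j,a}(\eta):=\beta\big(4^j|\eta-\gamma(a)|^2\big),\qquad\eta\in\mathbb R^8 .$$

Let $C_1:=1800^2$ and $h_j:=3C_14^{-j}$. For $c\in\{0,\dots,m\}$, remove from $\mathbb R$ the gaps $[lh_j,(l+1)h_j)$ with $l\equiv c\pmod{m+1}$. We call the remaining intervals the $j$-intervals of colour $c$. A *$j$-box* is a product $S=S_1\times\dots\times S_m$ of $j$-intervals of one colour that meets $W$. Each real number lies in a gap of exactly one colour, so the $j$-boxes cover $W$.

Let $x_S$ be the componentwise smallest point of $S\cap W$. For $\xi=(\xi^1,\dots,\xi^m)\in\Xi$ with $\xi^i\in\mathbb R^8$, put

$$\beta_{j,S}(\xi):=\prod_{i=1}^m\ \sum_{a\in N_j\cap S_i}\beta_{j,a}(\xi^i).$$

Define $E\phi(\Gamma(x)):=\phi(x)$, and for $\xi\notin\Gamma(W)$,

$$E\phi(\xi):=\frac{\sum_{j,S}8^j\beta_{j,S}(\xi)\,\phi(x_S)}{\sum_{j,S}8^j\beta_{j,S}(\xi)}, \tag{4}$$

where $j\ge0$ and $S$ runs over the $j$-boxes.

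**Estimates:** Fix $\xi\in\Xi$. Choose $x\in W$ such that $\gamma(x_i)$ is a nearest curve point to $\xi^i$, and let $\Delta:=\max_i|\xi^i-\gamma(x_i)|<4$. Define $J\ge0$ by $2\cdot2^{-J}<\Delta\le4\cdot2^{-J}$, with $J=\infty$ if $\Delta=0$. We make two observations.

(a) Let $j\le J$. By (3), a point $a_i\in N_j$ nearest to $x_i$ satisfies $|\xi^i-\gamma(a_i)|\le5\cdot2^{-j}$. So $\beta_{j,S}(\xi)\ge1$ for a $j$-box containing $(a_1,\dots,a_m)$.

(b) If $\xi^i\in\operatorname{supp}\beta_{j,a}$, then $|\xi^i-\gamma(x_i)|\le|\xi^i-\gamma(a)|\le6\cdot2^{-j}$, and (3) gives $|a-x_i|\le C_14^{-j}$. The gaps are longer than $2C_14^{-j}$, so these points $a$ meet at most one $j$-interval of each colour. Hence $\xi\in\operatorname{supp}\beta_{j,S}$ is possible only for $j\le J+1$, and for at most $m+1$ boxes per level. For these boxes,

$$\|x_S-x\|_\infty\le Cm4^{-j},\qquad|D^\nu\beta_{j,S}(\xi)|\le C^m2^{\nu j}\quad(\nu=0,1,2).$$

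It follows that (4) is well defined and of class $C^2$ off $\Gamma(W)$, and that (i) holds.

Let $\Delta>0$. Keeping $x$ fixed, write $E\phi-\phi(x)=U_1/U_0$, where $U_0$ is the denominator in (4). Summing geometric series, we obtain at $\xi$

$$U_0\ge8^J,\qquad|D^\nu U_0|\le C^m8^J2^{\nu J},\qquad|D^\nu U_1|\le C^mL\,8^J2^{(\nu-2)J}.$$

The quotient rule yields

$$|E\phi(\xi)-\phi(x)|\le C^mL\Delta^2,\quad|\nabla E\phi(\xi)|\le C^mL\Delta,\quad|D^2E\phi(\xi)|\le C^mL. \tag{5}$$

For any $x'\in W$, we have $\Delta\le|\xi-\Gamma(x')|$ and, by (3), $\|x-x'\|_\infty\le C|\xi-\Gamma(x')|^2$. Therefore

$$|E\phi(\xi)-\phi(x')|\le C^mL|\xi-\Gamma(x')|^2,$$

also when $\Delta=0$. This proves (ii).

For (iii), consider a segment in $\Xi$. If it avoids $\Gamma(W)$, integrate the third bound in (5). If it meets $\Gamma(W)$, apply the second bound at both ends, where $\Delta$ is at most the length of the segment.

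**Computation:** Truncate both sums in (4) after level $J_0$. If $J<J_0$, nothing changes. Otherwise, (a) and (b) show that both the truncated and the exact value are within $C^mL4^{-J_0}$ of $\phi(x)$. So a polynomial $J_0$ suffices. The truncated denominator is at least $1$.

It remains to locate the nonzero values $\beta_{j,a}(\xi^i)$, which we do level by level. If $\beta_{j+1,a}(\xi^i)>0$, then $\beta_{j,a'}(\xi^i)=1$ for a point $a'\in N_j$ nearest to $a$. Compute the values at level $j$ within $1/4$. If none of the results exceeds $1/2$, all later levels vanish. Otherwise we know a point $a''$ with $\beta_{j,a''}(\xi^i)>0$. By (b), only the boundedly many points of $N_{j+1}$ within $2C_14^{-j}$ of $a''$ have to be examined next. These lists determine at most $m+1$ relevant boxes per level, together with their weights. This proves (iv). □

### 4.2 Squares with values in a cone

Let $\tau(s):=2\min\{s,1-s\}$. The identity (7) below was used by Yarotsky (2017), and Beach et al. (2022) built optimization models on it. We need a version of the associated linear inequalities in which $\mathbb R_{\ge0}$ is replaced by an arbitrary cone.

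**Lemma 4** *Let $K$ be a closed convex cone in a finite-dimensional space. Let $v,v_0,v_1,\dots$ be a bounded sequence with*

$$v_{j+1}\in K,\qquad2v_j-v_{j+1}\in K,\qquad2(v-v_j)-v_{j+1}\in K\qquad(j\ge0). \tag{6}$$

*For $s\in[0,1]$, the vector $\bar v:=s^2v-2sv_0+v_0-\sum_{j\ge1}4^{-j}v_j$ satisfies $\bar v\in K$ and $v-\bar v\in K$. Moreover, the iterates of $\tau$ satisfy*

$$s-\sum_{j\ge1}4^{-j}\tau^j(s)=s^2. \tag{7}$$

*Proof* The function $e(s):=s(1-s)$ satisfies $4e(s)=\tau(s)+e(\tau(s))$. Iterating gives (7).

Adding relations in (6) shows that $v_j$, $v-v_j$ and $v$ lie in $K$. Take a linear functional that is non-negative on $K$, and denote its values at $v,v_j,\bar v$ by $c,c_j,\bar c$. By the bipolar theorem, it suffices to prove $0\le\bar c\le c$. If $c=0$, all $c_j$ vanish. So let $c=1$.

Then $c_j\in[0,1]$ and $c_{j+1}\le\tau(c_j)$. As $s+e(s)$ is non-decreasing on $[0,1]$, we get $4e(c_j)\ge c_{j+1}+e(c_{j+1})$. Hence $0\le\sum_{j\ge1}4^{-j}c_j\le e(c_0)$, and

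$$0\le(s-c_0)^2\le\bar c\le(1-c_0)s^2+c_0(1-s)^2\le1 .\qquad\square$$

### 4.3 The local index set

**Lemma 5** *Under Assumption 1, the hypothesis of Lemma 2 holds with $H=10\kappa k\Lambda^4$ and $d=n(k+2)$. The coefficients of $t_Q$ are $1/2$-Hölder continuous.*

*Proof* **Normalization:** Let $x_0$ be the center of $Q$. Translate $a(x_0)$ to the origin and rescale $Q$ to $W$. Then the Hausdorff Lipschitz constant of $Y$ is $\Lambda/H$, and

$$(2\Lambda)^{-1}B\subseteq Y(x)\subseteq2\Lambda B .$$

Let $G(x,\cdot)$ be the gauge of $Y(x)$ with respect to $0$. It is computable by (F1). The inclusion $Y(x)\subseteq Y(x')+\varepsilon B$ implies $Y(x)\subseteq(1+2\Lambda\varepsilon)Y(x')$. Hence $G(\cdot,y)$ has Lipschitz constant $4\Lambda^3|y|/H$.

Put $\tilde G(\cdot,y):=E\,G(\cdot,y)$. By Lemma 3, $\tilde G$ is computable and sublinear in $y$, and $|y|/(2\Lambda)\le\tilde G(\xi,y)\le2\Lambda|y|$.

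**A cone:** We consider vectors $v=(y,w,s,\lambda)\in\mathbb R^n\times\mathbb R^k\times\mathbb R\times\mathbb R$ and write $y(v),w(v),s(v),\lambda(v)$ for their components. For $\xi=(\xi_1,\dots,\xi_k)\in\Xi$, define the linear functional

$$D_\xi(v):=\lambda|\xi|^2-2\langle\xi,w\rangle+s .$$

Let

$$\Phi(v):=\max_{\xi\in\Xi}\max\Big\{-D_\xi(v),\ \ D_\xi(v)-k\lambda,\ \ \tilde G(\xi,y)-\lambda-\tfrac1kD_\xi(v)\Big\}.$$

This function is sublinear and has Lipschitz constant $O(k\Lambda)$. Thus $K:=\{\Phi\le0\}$ is a closed convex cone. On $K$ we have $\lambda\ge0$ and $|y|\le4\Lambda\lambda$. Evaluating $D_\xi$ at $0$ and at the unit vectors shows that $|s|$ and all $|w_i|$ are at most $k\lambda$ on $K$.

If $|y|\le5\Lambda\lambda$, then $\nabla_\xi\tilde G(\cdot,y)$ has Lipschitz constant at most $20\kappa\Lambda^4\lambda/H=2\lambda/k$. Consequently,

$$\xi\mapsto\tilde G(\xi,y)-\tfrac1kD_\xi(v)\quad\text{is concave whenever }|y|\le5\Lambda\lambda. \tag{8}$$

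**Construction:** Let $\Omega$ be the set of all tuples consisting of a vector $v$ and sequences $(v_{ij})_{j\ge0}$, $i=1,\dots,k$, such that each sequence satisfies (6) together with $v$, and

$$\lambda(v)=1,\qquad w_i(v)=\lambda(v_{i0})\ \ (i=1,\dots,k),\qquad s(v)\le\lambda(\hat v), \tag{9}$$

where

$$\hat v:=\sum_{i=1}^k\Big(v_{i0}-\sum_{j\ge1}4^{-j}v_{ij}\Big).$$

By (6) and $\lambda(v)=1$, the vectors $v$ and $v_{ij}$ lie in the compact set $K\cap\{\lambda\le1\}$. So the series converge uniformly, and $\Omega$ is convex and compact in the product topology. Let $Z_Q$ be the image of $\Omega$ under the map

$$z=(z_0,z_1,\dots,z_k,z_{k+1}):=\big(y(v),y(v_{10}),\dots,y(v_{k0}),y(\hat v)\big).$$

It is compact and convex. With $\xi=\Gamma(x)$, define

$$t_Q(x,z):=z_0-\frac1k\Big(|\xi|^2z_0-2\sum_{i=1}^k\xi_iz_i+z_{k+1}\Big).$$

The coefficients of $t_Q$ are computable and $1/2$-Hölder continuous.

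**Proof of $t_Q(x,Z_Q)\subseteq Y(x)$:** Take a tuple in $\Omega$, let $\xi=\Gamma(x)$, and put

$$\bar v:=|\xi|^2v-2\sum_i\xi_iv_{i0}+\hat v .$$

Apply Lemma 4 to each of the $k$ sequences with $s=\xi_i$, and add the results. This gives $\bar v\in K$ and $v':=v-\bar v/k\in K$. In particular, $D_\xi(\bar v)\ge0$. By (9), we also have $\lambda(\bar v)\ge D_\xi(v)$. Since $t_Q(x,z)=y(v')$, it follows that

$$G(x,t_Q(x,z))=\tilde G(\xi,y(v'))\le\lambda(v')+\frac{D_\xi(v')}k=1-\frac{\lambda(\bar v)-D_\xi(v)}k-\frac{D_\xi(\bar v)}{k^2}\le1 .$$

**Proof of $t_Q(x,Z_Q)\supseteq Y(x)$:** Let $y\in Y(x)$, $\xi=\Gamma(x)$ and $v:=(y,\xi,|\xi|^2,1)$. Then $D_{\xi'}(v)=|\xi'-\xi|^2\in[0,k]$ for all $\xi'\in\Xi$. The concave function in (8) is stationary at $\xi$ by Lemma 3(ii). Its maximum is therefore $G(x,y)\le1$, and so $v\in K$.

The vectors $v_{ij}:=\tau^j(\xi_i)v$ satisfy (6). By (7), $\hat v=|\xi|^2v$, so (9) holds. For this tuple, $\bar v=0$ and $t_Q(x,z)=y$.

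**Tractability:** For $J\ge1$, let $\Omega_J$ consist of the tuples in $\Omega$ with $v_{ij}=0$ for $j>J$. Truncating any tuple of $\Omega$ in this way preserves (6). It also preserves (9), since $\lambda(\hat v)$ can only increase. It changes $z$ by at most $4k\Lambda4^{-J}$. Hence approximate linear optimization over $Z_Q$ reduces to the same problem over $\Omega_J$, with $J$ polynomial.

Eliminate $\lambda(v)$ and $w(v)$ by (9). Then $\Omega_J$ is a bounded set described by $s(v)-\lambda(\hat v)\le0$ and polynomially many inequalities $\Phi(\cdot)\le0$. We omit those whose argument vanishes identically. Consider the point

$$v=v^\circ:=\big(0,\tfrac12\mathbf 1,\tfrac3{10}k,1\big),\qquad v_{ij}=\tfrac12v^\circ\quad(j\le J).$$

Here $D_\xi(v^\circ)\in[k/20,\,3k/10]$, so $\Phi(v^\circ)\le-2/5$. The remaining arguments of $\Phi$ equal $v^\circ/2$, $v^\circ$ or $2v^\circ$, and $\lambda(\hat v)\ge k/3$. Thus all inequalities hold with margin $1/5$, and $\Omega_J$ contains a known ball whose radius has polynomial length.

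Now let a rational argument of $\Phi$ be given. If $|y|>5\Lambda\lambda$, it lies outside $K$. Otherwise, its value under $\Phi$ is computable. Indeed, the first two terms in the definition of $\Phi$ are separable quadratics on a cube, and the third is concave by (8), so that (F2) applies. By (F4), $\Omega_J$ is tractable.

Finally, we find a ball in $Z_Q$. Take $J=1$ and change only the following components of the point above:

$$y(v)=z_0,\qquad y(v_{i0})=z_i\ \ (i=1,\dots,k),\qquad y(v_{11})=4\Big(\sum_{i=1}^kz_i-z_{k+1}\Big).$$

The resulting tuple is mapped to $z$. It lies in $\Omega_1$ if $|z|\le c/(k\Lambda)$ for a small absolute constant $c$. So $Z_Q$ is a convex body with known radii, and it is tractable by (F1). □

*Proof of Theorem 1* Combine Lemmas 5 and 2. Here $d=n(8m+2)$ and $\log H=O(m+\log\Lambda)$, so $N$ is polynomial. □

## 5 Local transformations for smooth index sets

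Under Assumption 2, a quadratic polynomial replaces the fractal curve.

**Lemma 6** *Let Assumption 2 hold, and let $\theta:=1/(1000\Lambda)$. Then the hypothesis of Lemma 2 holds with $H=m/(2\theta^2)$ and $d=n(m+1)$. The coefficients of $t_Q$ are quadratic polynomials in $x$.*

*Proof* **Construction:** Let $x_0$ be the center of $Q$. Write the points of $Q$ as $x=x_0+\theta^2\xi$ with $\xi\in[-1/m,1/m]^m\subseteq B$. By (F2), we can compute $y_0$ with $\max_ju_j(x_0,y_0)\le-3/4$. In particular, $y_0\in B$. For $z=(z_0,Z_1)\in\mathbb R^n\times\mathbb R^{n\times m}$, put

$$t_Q(x,z):=y_0+(1-\theta|\xi|^2)z_0+\theta Z_1\xi,\qquad F_j(\xi):=u_j(x,t_Q(x,z)),$$

$$Z_Q:=\big\{z\ \big|\ |z_0|\le3,\ |Z_1|\le7,\ \max_\xi F_j(\xi)\le0\text{ for all }j\big\}.$$

This set is compact and convex, and $t_Q(x,Z_Q)\subseteq Y(x)$.

**Concavity:** Let $|z_0|\le3$ and $|Z_1|\le7$. The map $\xi\mapsto(x,t_Q(x,z))$ takes values in $W\times5B$ and is $14\theta$-Lipschitz. Hence each $F_j$ varies by at most $28\Lambda\theta<1/16$. We claim that

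$$F_j\text{ is concave if }F_j(0)\ge-\tfrac12. \tag{10}$$

Let $p_1(\xi)$ and $p_2(\xi)$ be the gradients of $u_j$ with respect to $x$ and $y$ at $(x,t_Q(x,z))$. Both are $14\Lambda\theta$-Lipschitz. Convexity in $y$ gives

$$\mu:=\langle z_0,p_2(0)\rangle\ge F_j(0)-u_j(x_0,y_0)\ge\tfrac14 .$$

By the chain rule,

$$\nabla F_j(\xi)+2\theta\mu\xi=\theta^2p_1(\xi)+\theta Z_1^{\top}p_2(\xi)-2\theta\langle z_0,p_2(\xi)-p_2(0)\rangle\xi .$$

The right-hand side has Lipschitz constant at most

$$14\Lambda\theta\,(\theta^2+7\theta+12\theta)\le280\Lambda\theta^2<\theta/2\le2\theta\mu .$$

So $-\nabla F_j$ is monotone, which proves (10).

**Surjectivity:** Let $x\in Q$ and $y\in Y(x)$, and take $V$ from Assumption 2(iii). Set

$$z_0:=\frac{y-y_0-\theta^2V\xi}{1+\theta|\xi|^2},\qquad Z_1:=\theta V+2z_0\xi^{\top}.$$

Then $|z_0|\le3$, $|Z_1|\le7$ and $t_Q(x,z)=y$. At this point, the derivative of $t_Q$ with respect to $\xi$ is $\theta^2V$.

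If $u_j(x,y)<-1/4$, then $F_j$ is negative everywhere. Otherwise, $F_j$ is concave by (10), and it is stationary at $\xi$ by the choice of $V$. Its maximum is then $u_j(x,y)\le0$. Thus $z\in Z_Q$.

**Tractability:** At $z=0$, all defining inequalities hold with margin $1/2$, and $Z_Q$ contains the ball of radius $1/(4\Lambda)$. Given $z$, first check the two norm bounds. An approximate evaluation then certifies, for each $j$, that $F_j(0)\le-1/4$ or that $F_j(0)\ge-1/2$. In the first case, $F_j$ is negative everywhere. In the second, its maximum is computable by (10) and (F2). Now (F4) applies. □

*Proof of Theorem 2* Combine Lemmas 6 and 2, noting that $\log H=O(\log(m\Lambda))$. □

## 6 Counterexamples

The following obstructions hold without any requirement on computation. The first shows that Theorem 1 fails if $Y(x)$ loses its interior at a single point, even when a smooth transformation exists.

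**Example 2** For $x\in(0,1]$, let $\varepsilon(x):=e^{-1/x^2}$ and $a(x):=\sin(1/x)$. Put $\varepsilon(0)=a(0)=0$ and

$$Y(x):=\big\{y\in\mathbb R^3\ \big|\ y_1^2\le y_2\le1,\ \ 0\le y_3-\varepsilon(x)e^{a(x)y_1}\le2\varepsilon(x)(y_2-y_1^2)\big\}.$$

These sets are convex because $a^2e^{ay_1}<4$ for $|a|,|y_1|\le1$. They are the images of $\{z\mid z_1^2\le z_2\le1,\ 0\le z_3\le1\}$ under the $C^\infty$ map

$$(x,z)\mapsto\Big(z_1,\ z_2,\ \varepsilon(x)\big(e^{a(x)z_1}+2z_3(z_2-z_1^2)\big)\Big).$$

In particular, $Y$ is Lipschitz continuous.

Suppose that $t$ is a convexity preserving transformation with $Z\subseteq\mathbb R^N$. For $s\in[-1,1]$, choose $z(s)\in Z$ with $t(0,z(s))=(s,s^2,0)$. Given $a\in[-1,1]$, choose $x_l\downarrow0$ with $a(x_l)=a$. Continuity of $t$ and the definition of $Y$ give

$$t_3(x_l,z(s))/\varepsilon(x_l)\to e^{as}\quad\text{for every }s .$$

As functions of $s$, the left-hand sides lie in the span of $1$ and the $N$ coordinates of $z(s)$. A finite-dimensional function space is closed under pointwise limits. So this span contains all functions $e^{as}$, which is impossible.

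Next we show that Assumption 2(iii) cannot be omitted from Theorem 2, and that Hölder continuity in Theorem 1 cannot be improved to Lipschitz continuity.

**Example 3** Apply Lemma 3 with $m=1$ and $\phi(x)=x$. Multiply $E\phi$ by a smooth cutoff function that is supported in $(0,1)^8$ and equals $1$ near $\Gamma(W)$. This gives $\psi:\mathbb R^8\to[0,1]$ whose gradient has a Lipschitz constant $L\ge1$. Let

$$Y(x):=\big\{(\xi,\eta)\in\mathbb R^8\times\mathbb R\ \big|\ |\xi|^2\pm(x-\psi(\xi))/L\le\eta,\ \ \eta\le9\big\}.$$

The three constraints are of class $C^{1,1}$ and convex in $(\xi,\eta)$, and $(0,2)$ is a Slater point for every $x\in[0,1]$.

Fix $\bar x\in(0,1)$ and put $\bar\xi:=\Gamma(\bar x)$. By Lemma 3(ii), $|\psi(\xi)-\bar x|\le\frac L2|\xi-\bar\xi|^2$. For $(\xi,\eta)\in Y(x)$, this implies

$$\eta-2\langle\bar\xi,\xi\rangle+|\bar\xi|^2\ \ge\ |\xi-\bar\xi|^2+|x-\psi(\xi)|/L\ \ge\ |x-\bar x|/L .$$

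The left-hand side is affine in $(\xi,\eta)$ and vanishes at the point $(\bar\xi,|\bar\xi|^2)\in Y(\bar x)$. Hence no selection of $Y$ through this point is differentiable at $\bar x$. For every convexity preserving transformation, the map $x\mapsto(A(x),b(x))$ is therefore differentiable nowhere in $(0,1)$. In particular, it is not Lipschitz continuous.

The last two examples concern the dimension. The first shows that $d=n(m+1)$ in Lemma 6 is optimal for $n\ge2$ among differentiable transformations.

**Example 4** Let $n\ge2$. A simple polytope close enough to $B$ has small facets. It therefore has $n(m+1)+1$ vertices $y_l$ that affinely span $\mathbb R^n$, no two of which share a facet. Choose matrices $V_l\in\mathbb R^{n\times m}$ such that the pairs $(y_l,V_l)$ are affinely independent. Obtain $Y(x)$ by translating the facet hyperplanes at $y_l$ by $V_lx$. LICQ holds for $x$ in a small cube around $0$.

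Let $\sigma$ be a selection of $Y$ with $\sigma(0)=y_l$ that is differentiable at $0$. For the $n$ independent facet normals $\nu$ at $y_l$, the functions $\langle\nu,\sigma(x)-y_l-V_lx\rangle$ are non-positive and vanish at $0$. Thus $D\sigma(0)=V_l$.

If $t$ is convexity preserving near $0$ and differentiable in $x$ at $0$, the range of the affine map $z\mapsto(t(0,z),D_1t(0,z))$ consequently contains all pairs $(y_l,V_l)$. Hence $N\ge n(m+1)$.

Finally, $N$ must grow almost linearly in $\log\Lambda$, even for $m=1$ and $n=2$. The argument is a quantitative form of the dimension count of Bessaga (1958).

**Example 5** Let $e_1,\dots,e_M$, $M\ge3$, be equally spaced points on the unit circle. For $\alpha\in[0,1]^M$, let

$$Y_\alpha:=\{y\in B\mid\langle e_i,y\rangle\le1-\alpha_i/M^2,\ i=1,\dots,M\}.$$

If $\alpha_i=0$, then $e_i\in Y_\alpha$. So the $2^M$ sets with $\alpha\in\{0,1\}^M$ have mutual Hausdorff distance at least $M^{-2}$. Let $\alpha(x)$ be a piecewise linear path that visits all these $\alpha$ at equally spaced points of $[0,1]$. Then $Y(x):=Y_{\alpha(x)}$ satisfies Assumption 1 with $\Lambda=2^M$.

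The affine maps from $Z\subseteq\mathbb R^N$ to $\mathbb R^2$, with the supremum norm on $Z$, form a normed space of dimension at most $2(N+1)$. A convexity preserving transformation yields $2^M$ points of its unit ball at mutual distance at least $M^{-2}$. Comparing volumes gives $2^M\le(1+2M^2)^{2(N+1)}$. Therefore $N+1\ge c\log\Lambda/\log\log\Lambda$ for an absolute constant $c>0$.

## 7 Conclusions and future research

For Lipschitz families of convex bodies over a cube, the passage from GSIP to SIP does not require giving up convexity or polynomial solvability in the lower level. A fixed index set of polynomial dimension suffices. Under LICQ and $C^{1,1}$ data the transformation can be smooth, whereas under the Slater condition alone it may have to be nowhere differentiable.

These are structural and complexity results. The polynomial bounds have high degree, and we do not claim that the global construction is numerically competitive. Nor does it preserve convexity in $x$ in general.

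Three questions remain open:

(1) What is the smallest possible $N$? For differentiable transformations, Example 4 gives the lower bound $n(m+1)$, which Lemma 6 attains locally. The remaining gap comes from merging the local transformations.

(2) Can the exponent $1/2$ in Theorem 1 be replaced by every exponent below $1$, with $Z$ still tractable? Example 3 excludes the exponent $1$.

(3) If the sets $Y(x)$ are polytopes or spectrahedra, can $Z$ be given an exact semidefinite description of polynomial size? This would make the transformed lower level problems accessible to standard conic solvers.
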